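\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Stable Finite Convergence of Alternating Projections:\\ A Characterization and Sharp Step Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a condition on two closed sets in a Hilbert space under which alternating projections attain the distance between the sets in finitely many steps, or converge linearly if that distance is zero. The condition tests only the proximal normals that are realized by large balls. It is strictly weaker than the generalized intrinsic transversality of Bui, Loxton and Moeini, it applies to discrete sets, and it is necessary and sufficient for convergence to persist under small relative errors. Under the hypothesis of those authors our step count is asymptotically half of theirs, and its leading constant is optimal.
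\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space, let $A,B\subset X$ be nonempty closed sets, and let $g:=d(A,B)$ be the distance between them. A sequence of \emph{alternating projections} starts from $x_0\in A$ and satisfies
\[
x_{2k+1}\in P_B(x_{2k}),\qquad x_{2k+2}\in P_A(x_{2k+1})\qquad(k\ge0),
\]
where $P_C(x)$ is the set of points of $C$ nearest to $x$. For intersecting convex sets, an error bound gives linear convergence \cite{BB}. For nonconvex sets, local linear convergence was obtained in \cite{LLM,BLPW,NR} by combining an angle condition with some regularity of one set. Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed that \emph{intrinsic transversality} suffices by itself. The weaker property of subtransversality is necessary for certain kinds of linear convergence \cite{LTT} but is not sufficient. Kruger \cite{Kru} describes the search for the weakest sufficient property.

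When $g>0$, the aim is to find a pair of points at distance $g$, a problem that goes back to Cheney and Goldstein \cite{CG}. Such a pair may be reached after finitely many steps. Behling, Bello-Cruz and Santos \cite{BBS} proved this for convex sets under an error bound. For nonconvex sets, Bui and Kruger \cite{BK} and Bui, Loxton and Moeini \cite{BLM} proved it under extensions of intrinsic transversality. The main theorem of \cite{BLM}, recalled as Theorem~\ref{old} below, gives a bound of about $2\al^{-2}\ln(d(x_0,B)/g)$ steps, where $\al$ is the transversality constant. Its hypothesis involves all proximal normals, and is therefore sensitive to arbitrarily small features of the sets. In $\R^n$, one non-optimal isolated point of $B$ makes it fail.

Our starting point is that a projection over a distance $r$ produces a normal realized by a ball of radius $r$. At a pair $(x,y)\in A\times B$ we therefore test only the normals realized by balls of radius $\tau\|x-y\|$, for a fixed $\tau\in[0,1)$. The hypothesis of \cite{BLM} is the case $\tau=0$. We prove the following.
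\begin{enumerate}
\item Finite convergence for $g>0$, and linear convergence for $g=0$, hold for every $\tau<1$ (Theorem~\ref{main}). Finite convergence can fail for $\tau=1$.
\item The condition holds for some $\al$ and $\tau$ if and only if convergence survives small relative errors in the points being projected. This is true globally and locally (Theorems~\ref{char} and~\ref{local}).
\item Under the hypothesis of \cite{BLM}, the worst-case number of steps is $(1+o(1))\al^{-2}\ln(d(x_0,B)/g)$ as $\al\to0$, for $d(x_0,B)\ge2g$. For small $\al$ and all $\tau\le1-\al^2$, our bound is optimal up to an absolute factor (Theorem~\ref{sharp}).
\end{enumerate}

Normals realized by a ball of given radius come from the theory of proximally smooth sets \cite{CSW}. The idea of discarding normals irrelevant to the iteration underlies the restricted normal cones of \cite{BLPW}, where the restriction is different and a regularity assumption is also needed. Sufficient conditions for the convergence of inexact projections onto intersecting sets are given in \cite{KT}. For convex sets, \cite{BDDM} characterizes regularity through a different kind of stability, in which the sets are perturbed.

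Section~\ref{prelim} proves a distance decrease theorem for the smaller normal cones. Section~\ref{results} contains the convergence theorems, their converses and the lower bounds. Section~\ref{special} treats point clouds and the case where one set is convex.

\section{Preliminaries and auxiliary results}\label{prelim}

We write $\B_\rho(x)$ and $\overline\B_\rho(x)$ for open and closed balls, and put
\[
A^*:=\{x\in A: d(x,B)=g\},\qquad B^*:=\{y\in B: d(y,A)=g\}.
\]
Projections need not exist in infinite dimensions, and need not be unique. Our statements concern every sequence that can be generated. For such a sequence let $r_n:=\|x_{n+1}-x_n\|$. As in \cite{BLM}, the \emph{number of steps} is $T:=\inf\{n:r_n=g\}$. We use the identity
\begin{equation}\label{id}
\|z-(1-t)y-tx\|^2=(1-t)\|z-y\|^2+t\|z-x\|^2-t(1-t)\|x-y\|^2
\end{equation}
and, for nonzero $u,v\in X$, the estimate
\begin{equation}\label{angle}
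d\Big(\frac{u}{\|u\|},\R_+v\Big)=d\Big(\frac{v}{\|v\|},\R_+u\Big)\le\frac{\|u-v\|}{\|v\|}.
\end{equation}
The equality holds because both sides are the same function of the angle between $u$ and $v$.

For a closed set $C$, a point $z\in C$ and $s\ge0$, define
\[
N^s_C(z):=\{0\}\cup\{\lambda(w-z):\ \lambda>0,\ z\in P_C(w),\ \|w-z\|\ge s\}.
\]
Then $N_C^0(z)$ is the proximal normal cone, and the cones shrink as $s$ grows. For $s>0$, a unit vector $v$ belongs to $N_C^s(z)$ exactly when $\B_s(z+sv)$ misses $C$. If $C$ is convex, the cone does not depend on $s$.

\begin{lemma}[Density of projections; \cite{Ste}, {\cite[Chapter 1]{CLSW}}]\label{dense}
If $C\subset X$ is nonempty and closed, then $\{w:P_C(w)\ne\emptyset\}$ is dense in $X$.
\end{lemma}

The next result takes the place of \cite[Theorem 5.2]{DIL}. That theorem rests on a slope argument, which gives no control of the radius of the normals. We use a smooth penalty instead, chosen so that its minimizers are projections of a point on the segment $[y,x]$.

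\begin{theorem}[Distance decrease]\label{decrease}
Let $C\subset X$ be closed, $x\in C$, $y\in X$, $r:=\|x-y\|>0$, $\al\in(0,1)$ and $\tau\in[0,1)$. If
\[
d(y,C)>\big(1-(1-\sqrt\tau)\al^2\big)r,
\]
then there is $z\in C$ such that
\[
\|z-x\|<\al r,\qquad 0<\|z-y\|\le r,\qquad d\Big(\frac{y-z}{\|y-z\|},N_C^{\tau\|y-z\|}(z)\Big)<\al.
\]
\end{theorem}

\begin{proof}
Translate and scale so that $y=0$ and $\|x\|=1$. Choose $\sigma\in(\tau,1)$ with $d(0,C)>1-(1-\sqrt\sigma)\al^2$, and put
\[
\mu:=\frac{\sigma}{1-\sigma},\qquad h(\delta):=\int_0^\delta\frac{\al s}{s+\al\mu}\,ds.
\]
Since $\ln(1/\sigma)\le(1-\sigma)/\sqrt\sigma$, we have
\[
h(\al)=\al^2\big(1-\mu\ln(1/\sigma)\big)\ge(1-\sqrt\sigma)\al^2.
\]
Let $S$ be the closure in $\R_+^2$ of $\{(\|z\|,\|z-x\|):z\in C\}$. The continuous coercive function $\rho+h(\delta)$ attains its minimum over $S$ at some $(\rho_0,\delta_0)$. As $(1,0)\in S$,
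\[
1-h(\al)<d(0,C)\le\rho_0\le1-h(\delta_0).
\]
Hence $\delta_0<\al$ and $0<\rho_0\le1$. Also $\rho_0+\delta_0\ge1$ by the triangle inequality. Set
\[
\lambda:=\frac{\al}{\delta_0+\al\mu},\qquad t:=\frac{\lambda\rho_0}{1+\lambda\rho_0}\in(0,1).
\]
The function $s\mapsto h(\sqrt s)$ is concave with derivative $\lambda/2$ at $\delta_0^2$. So for $(\rho,\delta)\in S$,
\[
0\le\rho-\rho_0+h(\delta)-h(\delta_0)\le\frac{\rho^2-\rho_0^2-(\rho-\rho_0)^2}{2\rho_0}+\frac\lambda2(\delta^2-\delta_0^2).
\]
Multiply by $2\rho_0(1-t)$ and use \eqref{id}. For every $z\in C$ this gives
\begin{equation}\label{growth}
\|z-tx\|^2\ge\big[(1-t)\rho_0^2+t\delta_0^2-t(1-t)\big]+(1-t)(\|z\|-\rho_0)^2.
\end{equation}
Since $(\rho_0,\delta_0)\in S$, it follows from \eqref{id} and \eqref{growth} that the square bracket equals $d(tx,C)^2$.

By Lemma~\ref{dense}, choose $w_k\to tx$ and $z_k\in P_C(w_k)$. If $\rho_0=1$, then $\delta_0=0$ and $d(tx,C)=1-t$, and in this case we choose $w_k=tx$ and $z_k=x$. We have $\|z_k-tx\|\to d(tx,C)$. Thus $\|z_k\|\to\rho_0$ by \eqref{growth}, and then $\|z_k-x\|\to\delta_0$ by \eqref{id}. In particular, $0<\|z_k\|\le1$ and $\|z_k-x\|<\al$ for large $k$.

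To estimate the length of $w_k-z_k$, note that
\[
\frac{\rho_0}{t}=\frac1\lambda+\rho_0=\frac{\delta_0}{\al}+\mu+\rho_0\ge1+\mu=\frac1{1-\sigma}.
\]
Therefore $\lim\|w_k-z_k\|\ge\rho_0-t\ge\sigma\rho_0>\tau\rho_0$, and $w_k-z_k\in N_C^{\tau\|z_k\|}(z_k)$ for large $k$. Finally,
\[
\Big\|\frac{w_k-z_k}{(1-t)\|z_k\|}+\frac{z_k}{\|z_k\|}\Big\|=\frac{\|w_k-tz_k\|}{(1-t)\|z_k\|}\longrightarrow\frac{t\delta_0}{(1-t)\rho_0}=\lambda\delta_0<\al.
\]
So $z=z_k$ has all the stated properties when $k$ is large.
\end{proof}

\begin{definition}
Let $\al\in(0,1)$ and $\tau\ge0$. A pair $(x,y)\in A\times B$ with $r:=\|x-y\|>0$ is \emph{$(\al,\tau)$-transversal} if
\[
\max\Big\{d\Big(\frac{x-y}{r},N_B^{\tau r}(y)\Big),\ d\Big(\frac{y-x}{r},N_A^{\tau r}(x)\Big)\Big\}\ge\al.
\]
\end{definition}

For $\tau=0$ this is the inequality that defines intrinsic transversality in \cite{DIL}. We can now state the theorem that we improve. It is not used in the proofs.

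\begin{theorem}[{\cite[Theorem 8]{BLM}}]\label{old}
Suppose that every pair in $(A\setminus B)\times(B\setminus B^*)$ is $(\al,0)$-transversal. If $g>0$, then
$T\le2\lfloor\log_{1-\al^2}(g/d(x_0,B))\rfloor+1$.
If $g=0$, then $(x_n)$ converges to a point of $A\cap B$ and $r_n\le(1-\al^2)^nr_0$.
\end{theorem}

\section{Convergence results}\label{results}

Given $\al\in(0,1)$ and $\tau\in[0,1)$, we write
\[
\gamma:=(1-\sqrt\tau)\al^2,\qquad q:=1-\gamma,
\]
and note that $\frac12(1-\tau)\al^2\le\gamma\le(1-\tau)\al^2$. We consider a global condition, and a local one at a point $a\in A^*$.

\medskip\noindent\textbf{Condition G$(\al,\tau)$.} Every pair in $(A\setminus B)\times(B\setminus B^*)$ is $(\al,\tau)$-transversal.

\medskip\noindent\textbf{Condition L$(\al,\tau)$.} There is $\rho>0$ such that every pair $(x,y)\in(A\setminus B)\times(B\setminus B^*)$ with $\|x-a\|<\rho$ and $\|y-a\|<g+\rho$ is $(\al,\tau)$-transversal.

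\begin{remark}
Both conditions become weaker as $\al$ decreases or $\tau$ increases. Condition G$(\al,0)$ is Condition~1 of \cite{BLM}, and Condition~1$'$ of \cite{BLM} implies L$(\al,0)$. For $g=0$, Condition L$(\al,0)$ is intrinsic transversality at $a$.
\end{remark}

The following lemma is deduced from Theorem~\ref{decrease} along the lines of \cite[Theorem 6.1]{DIL} and \cite[Lemma 7]{BLM}. It allows an error in the point being projected.

\begin{lemma}\label{step}
Let $0\le\eps<\al/2$ and $\eps\le1-\tau$. Let $x\in A$ and $y\in P_B(w)$, where $r:=\|x-y\|>0$ and $\|w-x\|\le\eps r$. Suppose that $(z,y)$ is $(\al,\tau)$-transversal for all $z\in(A\setminus B)\cap\B_{\al r}(x)$. Then
\[
d(y,A)\le\big(1-(1-\sqrt\tau)(\al-2\eps)^2\big)r.
\]
In particular, $d(y,A)\le qr$ if $\eps=0$, and $d(y,A)\le(1-\frac34\gamma)r$ if $\eps=\gamma/16$.
\end{lemma}

\begin{proof}
Otherwise Theorem~\ref{decrease}, with $\al-2\eps$ in place of $\al$, gives $z\in A$ with $\|z-x\|<(\al-2\eps)r$, $0<\|z-y\|\le r$ and
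\[
d\Big(\frac{y-z}{\|y-z\|},N_A^{\tau\|y-z\|}(z)\Big)<\al.
\]
Since $\|w-y\|\ge(1-\eps)r\ge\tau\|y-z\|$, we have $w-y\in N_B^{\tau\|y-z\|}(y)$. Moreover,
\[
\|w-z\|<(\al-\eps)r\le\al\|w-y\|.
\]
This shows that $z\notin B$ and, by \eqref{angle}, that $(z-y)/\|z-y\|$ is at distance less than $\al$ from $\R_+(w-y)$. So $(z,y)$ is not $(\al,\tau)$-transversal, a contradiction. For $\eps=\gamma/16$ we have $\al-2\eps\ge7\al/8$, and $(7/8)^2>3/4$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Condition G$(\al,\tau)$ holds, and let $(x_n)$ be a sequence of alternating projections.
\begin{enumerate}
\item If $g>0$, then
\[
T\le N+\min\{N,K\}+1,\quad\text{where}\quad N:=\Big\lfloor\log_q\frac{g}{d(x_0,B)}\Big\rfloor,\quad K:=\lceil\log_q(1-\al)\rceil.
\]
\item If $g=0$, then $r_n\le q^nr_0$ and $(x_n)$ converges to a point of $A\cap B$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $(r_n)$ is nonincreasing. We claim that if $r_{n+1}>g$, then
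\begin{equation}\label{contract}
r_{n+1}\le qr_n\qquad\text{whenever $n$ is even or }(1-\al)r_n\ge g.
\end{equation}
For even $n$ we have $x_{n+1}\in B\setminus B^*$, and Lemma~\ref{step} applies with $w=x=x_n$ and $y=x_{n+1}$. For odd $n$ we have $x_{n+1}\in A\setminus B$, and every $z\in B\cap\B_{\al r_n}(x_n)$ satisfies $d(z,A)>(1-\al)r_n\ge g$. Thus the lemma applies with $A$ and $B$ exchanged. This proves \eqref{contract}.

If $g=0$, then $r_{n+1}\le qr_n$ for all $n$. Hence $(x_n)$ is a Cauchy sequence, and its limit lies in both sets.

Let $g>0$ and suppose that $r_m>g$. Call an index $n\in\{0,\dots,m-1\}$ \emph{good} if $r_{n+1}\le qr_n$, and \emph{bad} otherwise. Let there be $i$ good and $j$ bad indices. From $g<r_m\le q^ir_0$ we get $i\le N$. By \eqref{contract}, every bad index is odd and so follows a good one, whence $j\le i$.

A bad index $n$ also satisfies $g<r_n<g/(1-\al)$, and there is a good index between any two bad ones. If $j\ge1$, comparison of the first and last bad indices gives $q^{j-1}>1-\al$, so $j\le K$. Therefore $m=i+j\le N+\min\{N,K\}$.
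\end{proof}

For $\tau=0$ this contains Theorem~\ref{old}. Since $K$ depends on neither $x_0$ nor $g$, it also halves the step count as $d(x_0,B)/g\to\infty$. The next example shows the effect of $\tau$.

\begin{example}
Let $X=\R$, $p_0=0$ and $p_{n+1}=p_n+\ell_n$, where $\ell_n>0$ is strictly decreasing. Let $A$ and $B$ be the closures of $\{p_{2k}\}$ and $\{p_{2k+1}\}$. Then $(p_n)$ is a sequence of alternating projections. Each $p_n$ is isolated, so no pair of these points is $(\al,0)$-transversal. On the other hand, a pair with left point $p_n$ has length at least $\ell_n$, while the normal $+1$ at $p_n$ is realized only by radii up to $(\ell_n+\ell_{n+1})/2$.

If $\ell_n=c^n$ with $c\in(0,1)$, then G$(\al,\tau)$ holds for all $\al$ and all $\tau>(1+c)/2$, although the sets are not intrinsically transversal at their common point. If $\ell_n=1+1/(n+1)$, then every pair is $(\al,1)$-transversal and $g=1$, but $T=\infty$. Thus finite convergence does not extend to $\tau=1$.
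\end{example}

We turn to necessity. An \emph{$\eps$-sequence} is a sequence with $x_0\in A$ and
\[
x_{2k+1}\in P_B(w_{2k}),\qquad x_{2k+2}\in P_A(w_{2k+1}),\qquad\text{where }\|w_n-x_n\|\le\eps r_n.
\]
If $x_{n+1}\in P_C(w_n)$, then $(1-\eps)r_n\le d(w_n,C)\le d(x_n,C)+\eps r_n$, so
\begin{equation}\label{loss}
(1-2\eps)r_n\le d(x_n,C).
\end{equation}
An \emph{$\eps$-trap} is a pair $(x,y)\in A\times(B\setminus B^*)$ such that $x,y,x,y,\dots$ is an $\eps$-sequence.

\begin{lemma}\label{trap}
Let $(x,y)\in A\times(B\setminus B^*)$ and $0<\eps<1/2$.
\begin{enumerate}
\item If $(x,y)$ is an $\eps$-trap, then $x\notin B$ and $(x,y)$ is not $(2\eps,1-\eps)$-transversal.
\item If $(x,y)$ is not $(\eps/2,1-\eps/2)$-transversal, then it is an $\eps$-trap.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r:=\|x-y\|$ and $u:=(x-y)/r$. We treat the normal at $y$; the one at $x$ is treated in the same way.

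(i) Let $y\in P_B(w)$ with $\|w-x\|\le\eps r$. Then $\|w-y\|\ge(1-\eps)r>\|w-x\|$, so $x\notin B$. The vector $(w-y)/r$ belongs to $N_B^{(1-\eps)r}(y)$ and is within $\eps$ of $u$.

(ii) Put $\al=\eps/2$ and $\tau=1-\eps/2$. There is a unit vector $v\in N_B^{\tau r}(y)$ with $\langle u,v\rangle>\sqrt{1-\al^2}\ge1-\al^2$. For $w:=y+\tau rv$ we have $y\in P_B(w)$ and
\[
\|w-x\|^2=r^2\big((1-\tau)^2+2\tau(1-\langle u,v\rangle)\big)\le\tfrac34\eps^2r^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{char}
The following are equivalent.
\begin{enumerate}
\item Condition G$(\al,\tau)$ holds for some $\al\in(0,1)$ and $\tau\in[0,1)$.
\item For some $\eps>0$, every $\eps$-sequence reaches $B^*$ (if $g>0$) or converges (if $g=0$).
\item For some $\eps>0$ there is no $\eps$-trap.
\end{enumerate}
Under (i), every $\eps$-sequence with $\eps\le\gamma/16$ satisfies
\begin{equation}\label{robust}
d(x_{2k-1},A)\le\max\big\{g,\,(1-\gamma/2)^kd(x_0,B)\big\}\qquad(k\ge1).
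\end{equation}
\end{theorem}

\begin{proof}
Assume (i) and let $\eps=\gamma/16$. Put $\Delta_0:=d(x_0,B)$ and $\Delta_k:=d(x_{2k-1},A)$ for $k\ge1$. By \eqref{loss} and $d(x_{2k},B)\le r_{2k-1}$,
\begin{equation}\label{lengths}
\max\{r_{2k-1},r_{2k}\}\le\frac{\Delta_k}{(1-2\eps)^2}\le\frac{\Delta_k}{1-\gamma/4},
\end{equation}
where $r_{2k-1}$ is omitted for $k=0$. If $\Delta_{k+1}>g$, then Lemma~\ref{step} gives
\[
\Delta_{k+1}\le(1-\tfrac34\gamma)r_{2k}\le(1-\gamma/2)\Delta_k.
\]
Induction yields \eqref{robust}. If $g>0$, it follows that $x_{2k-1}\in B^*$ for all large $k$. If $g=0$, then $\sum r_n<\infty$ by \eqref{lengths}. This proves (ii).

The periodic sequence of a trap does not converge, and for $g>0$ it avoids $B^*$. So (ii) implies (iii). In (iii) we may assume $\eps<1/2$, and then Lemma~\ref{trap}(ii) gives G$(\eps/2,1-\eps/2)$.
\end{proof}

\begin{remark}
For convex sets $\tau$ plays no role, so Theorem~\ref{char} shows that Condition~1 of \cite{BLM} is then necessary as well as sufficient for (ii). Errors must be allowed in (ii). For two orthogonal skew lines in $\R^3$ the exact method stops after one step, but there are $\eps$-traps for every $\eps>0$.
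\end{remark}

The local version below extends the one-step and linear convergence statements of \cite[Theorem 13]{BLM} and \cite[Theorem 6.1]{DIL}, and adds a converse.

\begin{theorem}\label{local}
Let $a\in A^*$. Condition L$(\al,\tau)$ holds at $a$ for some $\al\in(0,1)$ and $\tau\in[0,1)$ if and only if:
\begin{enumerate}
\item in the case $g>0$, we have $P_B(w)\subset B^*$ for all $w\in X$ near $a$;
\item in the case $g=0$, for some $\eps>0$ every $\eps$-sequence starting near enough to $a$ converges.
\end{enumerate}
In case (ii) one can take $\eps=\gamma/16$, and the convergence is then linear, with the estimate \eqref{robust}.
\end{theorem}

\begin{proof}
Assume L$(\al,\tau)$, and first let $g>0$. Decrease $\al$ so that $2\al g\le\rho$. If $y\in P_B(w)$, then $r:=\|y-a\|$ satisfies $g\le r\le g+2\|w-a\|$. For $w$ near $a$ we therefore have
\[
\|w-a\|\le\gamma r/16,\qquad r<\min\{2g,g+\rho\},\qquad(1-\tfrac34\gamma)r<g.
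\]
If $y\notin B^*$, then Lemma~\ref{step} with $x=a$ gives $d(y,A)<g$, which is impossible.

Now let $g=0$, $\eps=\gamma/16$ and $(1+8/\gamma)\|x_0-a\|<\rho$. In the notation of the previous proof, suppose that $\Delta_j\le(1-\gamma/2)^j\Delta_0$ for $j\le k$. By \eqref{lengths},
\[
r_0+\dots+r_{2k}\le4\sum_{j\le k}\Delta_j\le\frac8\gamma\|x_0-a\|.
\]
Hence $\overline\B_{r_{2k}}(x_{2k})\subset\B_\rho(a)$. So either $\Delta_{k+1}=0$ or Lemma~\ref{step} applies, and in both cases $\Delta_{k+1}\le(1-\gamma/2)\Delta_k$. This gives \eqref{robust} and, by \eqref{lengths}, linear convergence.

Conversely, suppose that the condition fails for all $\al$ and $\tau$. By Lemma~\ref{trap}(ii), for each $k\ge3$ there is a $(1/k)$-trap $(a_k,b_k)$ with $\|a_k-a\|<1/k$ and $\|b_k-a\|<g+1/k$. Their periodic sequences contradict (ii). Also $b_k\in P_B(w_k)\setminus B^*$ for some $w_k\to a$, which contradicts (i).
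\end{proof}

We now show that the count in Theorem~\ref{main} is sharp, already in the plane.

\begin{theorem}\label{sharp}
Suppose that one of the following holds:
\begin{enumerate}
\item $\tau=0$, $\eta>0$, $\al$ is sufficiently small in terms of $\eta$, and $M:=1+\eta$;
\item $0<\al\le1/20$, $1/2\le\tau\le1-\al^2$, and $M:=800$.
\end{enumerate}
Then for every $g\in(0,1/2]$ there are closed sets $A,B\subset\R^2$ at distance $g$ that satisfy G$(\al,\tau)$, and a sequence of alternating projections with $d(x_0,B)=1$ and
\[
T\ge\frac{\ln(1/g)}{M(1-\tau)\al^2}.
\]
\end{theorem}

\begin{proof}
In each case we construct $c\in[1/2,1)$ with $\ln(1/c)\le M(1-\tau)\al^2$, closed sets $A$ and $B_0$, and a sequence $(p_n)_{n\ge0}$ of alternating projections between them with $\|p_{n+1}-p_n\|=c^n$. The points $p_1,p_3,\dots$ will lie in a connected subset of $B_0$. We then put
\[
B:=\{y\in B_0:d(y,A)\ge g\}.
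\]
By connectedness $d(A,B)=g$, and $B$ coincides with $B_0$ near each point of $B\setminus B^*$. As long as $c^n\ge g$, the points $p_0,\dots,p_n$ are alternating projections for $A$ and $B$, and the next step has length at least $c^n$. Following these points for as long as possible gives $d(x_0,B)=1$ and $T\ge\log_cg$. It remains to give the constructions and verify G$(\al,\tau)$.

\medskip\noindent\emph{Case (i).} Let $c:=\exp(-(1+\eta)\al^2)$. Take unit vectors $e_0,e_1$ at the angle $\omega$ given by $\cos\omega=(c+c^3)/2$, and put
\[
p_n:=\frac{c^n}{\sqrt{1-c^4}}\,e_{n\bmod2}\quad(n\ge-1),\qquad\lambda:=\sqrt{\frac{1-c^2}{1+c^2}}.
\]
Direct computation gives
\[
\|p_{n+1}-p_n\|=\|p_{n+3}-p_n\|=c^n,\qquad\|p_{n+2}-p_n\|=\lambda c^n.
\]
Let $\Gamma_n$ be the shorter circular arc with centre $p_n$, oriented from $p_{n+1}$ to $p_{n+3}$. Define two curves ending at the origin by
\[
A:=\{0\}\cup\bigcup_{n\text{ odd}}\Gamma_n,\qquad B_0:=\{0\}\cup\bigcup_{n\text{ even}}\Gamma_n.
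\]
The line through $p_{n+1}$ and $p_{n+3}$ separates $p_n$ from the curve containing $\Gamma_n$. A point of that curve outside $\Gamma_n$ projects onto this line outside the open chord $(p_{n+1},p_{n+3})$, and so is at distance at least $c^n$ from $p_n$. Hence $(p_n)_{n\ge0}$ is a sequence of alternating projections.

The forward tangents of each arc make an angle at most $\phi:=\arcsin(c\lambda/2)$ with its chord, which has direction $-e_0$ or $-e_1$. So any two of these tangents and chord directions make an angle at most $\psi:=\omega+2\phi$. Note that $\psi\to0$ as $\al\to0$.

Give the points of $\Gamma_n\setminus\{p_{n+3}\}$ the index $n$, and the origin the index $\infty$. Let $x\in A$ and $y\in B\setminus B^*$. Let $z$ be the one with the smaller index $n$, let $z'$ be the other, and let $v$ be the forward unit tangent of $\Gamma_n$ at $z$. The point $z'$ is reached from $p_{n+2}$ by moving forward along its curve. Since $v\perp z-p_n$,
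\[
\langle z'-z,v\rangle=\langle z'-p_{n+2},v\rangle+\langle p_{n+2}-p_n,v\rangle\ge\big(\|z'-p_{n+2}\|+\lambda c^n\big)\cos\psi.
\]
Also $\|z'-z\|\le\|z'-p_{n+2}\|+\lambda c^n+c^n$. Therefore
\[
\Big\langle\frac{z'-z}{\|z'-z\|},v\Big\rangle\ge\frac{\lambda\cos\psi}{1+\lambda}=(1+o(1))\sqrt{1+\eta}\,\al\ge\al
\]
for small $\al$. Every proximal normal at $z$ has nonpositive inner product with $v$, and so is at distance at least $\al$ from $(z'-z)/\|z'-z\|$. This proves G$(\al,0)$.

\medskip\noindent\emph{Case (ii).} Put
\[
\kappa:=\sqrt{1-36\al^2},\qquad\sigma:=\tau(2\kappa-1),\qquad c:=\sigma+(1-\sigma)\kappa.
\]
Then $0.95<\kappa<c<1$, $2/5<\sigma<c$ and $1-\kappa\le19\al^2$. Also $1-\sigma\le1-\tau+38\al^2\le39(1-\tau)$. Hence
\[
\ln(1/c)\le\frac{1-c}{c}=\frac{(1-\sigma)(1-\kappa)}{c}\le800(1-\tau)\al^2.
\]
Identify $\R$ with the horizontal axis. For $n\ge-1$ let $p_n:=(1-c^n)/(1-c)$ and
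\[
E_n:=\operatorname{conv}\big(\overline\B_{\sigma c^n}(p_n+\sigma c^n)\cup\overline\B_{c^{n+1}}(p_{n+1})\big).
\]
Define
\[
A:=\R^2\setminus\bigcup_{n\text{ even}}\operatorname{int}E_n,\qquad B_0:=\R^2\setminus\bigcup_{n\text{ odd}}\operatorname{int}E_n.
\]
The leftmost and rightmost points of $E_n$ are $p_n$ and $p_{n+2}$. So the boundary $\operatorname{bd}E_n$ lies in $A$ for even $n$ and in $B_0$ for odd $n$, and the boundaries with odd $n$ form a connected set. Since $\B_{c^{n+1}}(p_{n+1})\subset\operatorname{int}E_n$, the points $(p_n)_{n\ge0}$ are alternating projections.

The support function of $E_n-p_{n+1}$ at a unit vector $\nu=(\nu_1,\nu_2)$ is $c^n\max\{\sigma-(1-\sigma)\nu_1,c\}$. A boundary point with outer normal $\nu$ therefore lies inside an arc of the smaller circle if $\nu_1<-\kappa$, on the larger circle if $\nu_1>-\kappa$, and on a common tangent segment if $\nu_1=-\kappa$. In all cases it has the form
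\begin{equation}\label{egg}
m+R\nu,\qquad m\in[p_n+\sigma c^n,p_{n+1}],\qquad0<R\le c^{n+1}.
\end{equation}

Suppose that a pair in $A\times(B\setminus B^*)$ is not $(\al,\tau)$-transversal. Name its points $z,z'$ so that $z_1\le z_1'$, and put $r:=\|z'-z\|$ and $u:=(z'-z)/r$. A small open ball realizing a normal at either point misses $A$ or $B_0$, as appropriate, and so lies in a single set $E_j$. Thus $z\in\operatorname{bd}E_n$ and $z'\in\operatorname{bd}E_{n'}$, with $n,n'$ of opposite parity. The outer normals $\nu$ and $\nu'$ there make angles less than $\arcsin\al$ with $-u$ and $u$, respectively.

Write $z=m+R\nu$ and $z'=m'+R'\nu'$ as in \eqref{egg}, and let $i:=\min\{n,n'\}$. Then $|m'-m|\ge\sigma c^{i+1}$ and $R,R'\le c^{i+1}$. Taking the component of $m'-m=ru+R\nu-R'\nu'$ orthogonal to $u$ gives $|u_2|<2\al/\sigma<5\al$. It follows that $|\nu_2|,|\nu_2'|<6\al$, and so $\nu_1<-\kappa$ and $\nu_1'>\kappa$. Thus $z$ is on the smaller circle of $E_n$, $z'$ is on the larger circle of $E_{n'}$, and
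\[
p_n\le z_1<p_n+(1-\kappa)c^n,\qquad p_{n'+2}-(1-\kappa)c^{n'+1}<z_1'\le p_{n'+2}.
\]
From $z_1\le z_1'$ and parity we get $n'+2\ge n+1$. Hence $r\ge z_1'-z_1>(2\kappa-1)c^n$, that is, $\tau r>\sigma c^n$. The ball $\B_{\tau r}(z-\tau r\nu)$ then contains the whole smaller circle except $z$. But an arc of this circle around $z$ belongs to the set containing $z$, so the normal $-\nu$ is not realized with radius $\tau r$. This contradiction proves G$(\al,\tau)$.
\end{proof}

\begin{remark}
For $\tau=0$ we have $N\le\al^{-2}\ln(d(x_0,B)/g)$ and $K=O(1/\al)$. Theorems~\ref{main} and~\ref{sharp}(i) therefore show that the worst case under the hypothesis of \cite{BLM} is
\[
T=(1+o(1))\,\al^{-2}\ln\big(d(x_0,B)/g\big)\qquad(\al\to0),
\]
uniformly for $d(x_0,B)\ge2g$. The sets in case (i) also satisfy G$(\al,\tau)$ for $\tau\le1/2$. So for small $\al$ and all $\tau\le1-\al^2$ the worst case has order $(1-\tau)^{-1}\al^{-2}\ln(d(x_0,B)/g)$. We have not determined the leading constant for $\tau>0$, or the order for $\tau>1-\al^2$.
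\end{remark}

The results combine into a statement that does not mention normal cones.

\begin{corollary}\label{cubic}
Let $g>0$ and $0<\eps<1/2$. If there is no $\eps$-trap, then every sequence of alternating projections satisfies
\[
T\le32\,\eps^{-3}\ln\big(d(x_0,B)/g\big)+1.
\]
The exponent $3$ cannot be lowered.
\end{corollary}

\begin{proof}
By Lemma~\ref{trap}(ii), Condition G$(\eps/2,1-\eps/2)$ holds, so Theorem~\ref{main} applies with $\gamma\ge\eps^3/16$. For $\eps\le1/40$, take the sets of Theorem~\ref{sharp}(ii) with $(\al,\tau)=(2\eps,1-\eps)$. They have no $\eps$-trap by Lemma~\ref{trap}(i), and they admit a sequence with $T\ge\ln(1/g)/(3200\eps^3)$.
\end{proof}

\section{Special cases: Point clouds and one convex set}\label{special}

In this section $g>0$. If $X=\R^n$ and $y\notin B^*$ is an isolated point of $B$, then no pair $(x,y)$ with $x\in P_A(y)$ is $(\al,0)$-transversal, so Theorem~\ref{old} does not apply. In contrast, for finite $B$ our condition characterizes the success of the exact method.

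\begin{proposition}
Let $X=\R^n$ and let $B$ be finite. Then G$(\al,\tau)$ holds for some $\al\in(0,1)$ and $\tau\in[0,1)$ if and only if every sequence of alternating projections attains the distance $g$.
\end{proposition}

\begin{proof}
One implication is Theorem~\ref{main}. If the condition fails, then by Theorem~\ref{char} there are $(1/k)$-traps $(a_k,b_k)$. Along a subsequence, $b_k$ is a constant $b\notin B^*$. By \eqref{loss} the corresponding points $a_k$ are bounded, so we may assume that $a_k\to a$. The projection mappings have closed graphs, so $b\in P_B(a)$ and $a\in P_A(b)$. The sequence $a,b,a,b,\dots$ never attains $g$.
\end{proof}

The condition also passes to sufficiently fine samples of the sets that contain the optimal points. The resulting step count depends on neither the dimension nor the number of sample points.

\begin{proposition}
Let $X=\R^n$ and suppose that G$(\al,\tau)$ holds. There is $\eta\in(0,1/2)$, depending only on $\gamma$, with the following property. Let $A',B'$ be closed sets with $A^*\subset A'\subset A$ and $B^*\subset B'\subset B$. Suppose that $d(x,A')\le\eta g$ for all $x\in A$ and $d(y,B')\le\eta g$ for all $y\in B$. Then $A',B'$ have no $\eta$-trap. In particular, Corollary~\ref{cubic} applies to them with $\eps=\eta$.
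\end{proposition}

\begin{proof}
By Theorem~\ref{main}, $B^*\ne\emptyset$, and each point of $B^*$ has a nearest point of $A$ in $A^*$. Hence $d(A',B')=g$, and the set $B^*$ is the same for both pairs of sets.

Suppose that $(x,y)$ is an $\eta$-trap for $A',B'$. Put $r:=\|x-y\|\ge g$, and let $y\in P_{B'}(w)$ with $\|w-x\|\le\eta r$. Set $R:=\|w-y\|\le2r$, $s:=\gamma/32$ and $w':=(1-s)w+sy$, so that $y\in P_{B'}(w')$. If $P_B(w')$ meets $B^*\subset B'$, then it contains $y$. So in every case there is $y'\in P_B(w')\setminus B^*$.

We have $\|y'-w'\|\le(1-s)R$ and $R\le\|y'-w\|+\eta g$. Identity \eqref{id} now gives
\[
s\|y'-y\|^2\le(1-s)\big(R^2-\|y'-w\|^2\big)\le2R\eta g\le4\eta r^2.
\]
Thus $\|y'-y\|\le\xi r$ with $\xi:=2\sqrt{\eta/s}$. For small $\eta$,
\[
\|w'-x\|\le(\eta+s)r\le\frac{\gamma}{16}(1-\xi)r\le\frac\gamma{16}\|x-y'\|.
\]
Apply Lemma~\ref{step} to $x$, $w'$ and $y'$, and apply \eqref{loss} to the trap. We obtain
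\[
(1-2\eta)r\le d(y,A')\le\xi r+d(y',A)+\eta g\le\big(\xi+(1-\tfrac34\gamma)(1+\xi)+\eta\big)r.
\]
This is false when $\eta$ is small enough in terms of $\gamma$.
\end{proof}

Finally, if $A$ is convex, the local condition follows from an error bound of the weak sharp minimum type studied in \cite{BF}. The set $B$ may be any closed set.

\begin{proposition}\label{eb}
Let $A$ be convex and $a\in A^*$. Suppose that there are $\kappa,\rho>0$ such that
\begin{equation}\label{errorbound}
\kappa\,d(y,B^*)\le d(y,A)-g\qquad\text{for all }y\in B\cap\B_{g+\rho}(a).
\end{equation}
Then $P_B(w)\subset B^*$ for all $w$ near $a$, and L$(\al,\tau)$ holds at $a$ for some $\al$ and $\tau$.
\end{proposition}

\begin{proof}
Let $\|w-a\|\le\eta<\rho/2$ and suppose that $y\in P_B(w)\setminus B^*$. Then $\|y-a\|\le g+2\eta$, so $\Delta:=d(y,A)-g\in(0,2\eta]$. By \eqref{errorbound}, choose $b\in B^*$ with $\|y-b\|\le2\Delta/\kappa$, and let $a'$ be the projection of $b$ onto $A$. Convexity gives
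\[
\|a-a'\|^2\le\|a-b\|^2-g^2\le(g+2\eta+4\eta/\kappa)^2-g^2.
\]
So $\|w-a'\|<\kappa g/2$ if $\eta$ is small in terms of $\kappa$ and $g$. Then
\[
\|w-y\|^2-\|w-b\|^2=\|a'-y\|^2-g^2-2\langle w-a',y-b\rangle>2g\Delta-2g\Delta=0,
\]
which contradicts $y\in P_B(w)$. The last assertion follows from Theorem~\ref{local}.
\end{proof}

\begin{remark}
For two convex sets in $\R^n$, one-step convergence is proved in \cite[Lemma 3.5]{BBS} under the unilateral bound $\kappa\,d(y,B^*)\le d(y,H)$ for $y\in B$ near $b:=P_B(a)$. Here $H$ is the hyperplane through $b$ orthogonal to $a-b$. That bound implies \eqref{errorbound}, because $d(y,H)\le d(y,A)-g$ on $B$, and $B\cap\B_{g+\rho}(a)$ shrinks to $b$ as $\rho\to0$. Proposition~\ref{eb} thus removes the convexity of $B$ and the restriction to finite dimensions. We make no comparison with the bilateral bound of \cite{BBS} or with Condition~2 of \cite{BLM}.
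\end{remark}

\end{document}
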